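# Learning Modal Decision Trees for Formulas of Bounded Alternation: Exponent √t, Optimal under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal decision trees classify finite Kripke structures by means of modal formulas. They are known to be weakly efficient: classes identified by formulas of length at most $t$ can be fitted in polynomial time, with an exponent linear in $t$. In this paper, we prove that the exponent drops to $\mathcal O(\sqrt t+a)$ if the formulas alternate at most $a$ times between diamonds and boxes. For bounded $a$, a fixed alphabet, and instances with $N$ worlds, the time is $2^{\mathcal O(\sqrt{t\log N})}$ up to a polynomial factor. Under the Exponential Time Hypothesis (ETH), for bounded $a$ and arbitrary finite structures, both bounds are optimal up to a constant factor in the exponent, even for two instances. Under the same hypothesis, we obtain a matching trade-off between learning time and tree size, and we show that unrestricted alternation requires time $2^{\Omega(t)}$ over a single letter.

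**Keywords:** Modal symbolic learning · Decision trees · Distinguishing formulas · Exponential Time Hypothesis

## 1 Introduction

*Symbolic learning* describes the classes of a dataset by logical formulas, and *decision trees* [2,20] are its standard model. *Modal decision trees* carry this model over to instances with an internal structure, such as time series, images, and graphs, which are represented as Kripke structures. They first appeared in a temporal setting [4], and were given a correct and complete formulation in [9].

The cost of learning them was studied by Manzella, Pagliarini, Sciavicco, and Stan [18]. These authors call a tree *$t$-optimal* if it is right on every instance whose class is identified by a formula of length at most $t$. They show that such a tree can be learned in polynomial time for every constant $t$, a property called *weak efficiency*. Their algorithm, *ModalCART*, uses lookahead $t$, and spends time $\mathcal O(t(nm^2N)^tmN)$ on a split of $m$ instances with $n$ variables and $N$ worlds. Some dependence on $t$ is unavoidable, since the shortest formula that distinguishes two worlds can be exponentially long [10]. The question is how small this dependence can be made.

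Neighbouring fields offer two methods, and both give an exponent linear in $t$. *Bounded fitting* for description logics [5,12,13] searches among all formulas of length $t$, as ModalCART does. *Partition refinement* [7,17,19] computes a distinguishing formula in polynomial time, but only with shared subformulas; written as a tree, the result has a size bound of $N^{\mathcal O(t)}$. On the negative side, finding a shortest distinguishing formula is NP-hard [19], size-restricted fitting is NP-complete for two examples [12], and path-shaped queries are not efficiently PAC learnable unless NP = RP [6]. These results do not determine the exponent, because a $t$-optimal tree may use every connective and may be much larger than the formulas that identify the classes.

In this paper, we determine the exponent, under ETH, when the number $a$ of alternations between diamonds and boxes is bounded, and more generally when $a=\mathcal O(\sqrt t)$. Bounded alternation covers the existential and universal fragments and their Boolean combinations. For a dataset $\mathcal I$ with $\sigma$ letters, we learn a tree in time:

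$$\|\mathcal I\|^{\mathcal O(1)}\cdot N^{\mathcal O(a)}\cdot 2^{\mathcal O(\sqrt{t\log\sigma\log N})}\ \le\ \|\mathcal I\|^{\mathcal O(\sqrt t+a)}$$

(Theorem 1). To our knowledge, no exponent sublinear in $t$ was known even for the existential fragment. We then prove that, under ETH, the square root cannot be improved even for $a=0$, and that the exponents of learning time and tree size must multiply to $\Omega(t)$ (Theorem 2). Finally, again under ETH, the restriction on alternations cannot be dropped (Theorem 3).

The algorithm combines partition refinement with the classical device of cutting a syntax tree into contexts (see, e.g., [3]). Its closest relatives are lookahead and multi-letter simulations [8,14], which examine several steps at once in order to approximate language inclusion. Our reductions compare two worlds whose successors almost coincide, as do those of [12,19]. They also use polynomial fingerprints [11], common successors in the spirit of Defender's forcing [16], and gap amplification by self-composition, which is familiar from automatizability [1].

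## 2 Modal Decision Trees

Given a non-empty alphabet $\mathcal P$, we write formulas in negation normal form:

$$\varphi::=\top\mid\bot\mid p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\Diamond\varphi\mid\Box\varphi,$$

with the usual Kripke semantics. The *length* $|\varphi|$ is the number of nodes of the syntax tree, a literal being one node. Using the grammar of [18] changes lengths by at most a constant factor. We denote by $\neg\varphi$ the dual of $\varphi$, which has the same length.

The number $\mathrm{alt}(\varphi)$ of *alternations* is the largest number of changes from $\Diamond$ to $\Box$, or back, along a branch of the syntax tree. A *chain formula* is obtained from a literal by repeatedly prefixing $\Diamond$ or conjoining a literal; it has no alternations. A formula *distinguishes* two worlds if it holds at exactly one of them. Logarithms are binary.

**Definition 1.** *A* modal dataset *$\mathcal I$ consists of $m$* instances, *each a finite Kripke structure with an initial world and a class label. A formula* identifies *a class if the instances that satisfy it at their initial world are exactly those of that class.*

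We denote by $\|\mathcal I\|$ the size of the encoding of $\mathcal I$, and by $N\ge2$ the largest number of worlds of an instance. If the alphabet is given explicitly, we put $\sigma=\max\{2,|\mathcal P|\}$. Otherwise, as in [18], it consists of all tests $V\bowtie v$ on $n$ numerical variables, with ${\bowtie}\in\{<,\le,=,\ne,\ge,>\}$, and we put $\sigma=6n(4N+1)$. In both cases, on the worlds of any two instances, every letter is equivalent to one of at most $\sigma$ *representatives*, which can be listed in polynomial time.

**Definition 2** ([9,18]). *A* modal decision tree *is a full binary tree equipped as follows, where* internal *means neither root nor leaf.*

1. *Leaves carry classes, and sibling leaves carry different ones.*
2. *Edges carry* decisions, *that is, literals, $\top$, $\bot$, $\Diamond\top$, or $\Box\bot$. The two edges leaving a node carry complementary decisions.*
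3. *Every internal node $\nu$ has a* backward-edge *to an internal ancestor $b(\nu)$, possibly $\nu$ itself. Backward-edges other than loops have distinct targets. They are* nested: *if $\nu'$ is strictly between $b(\nu)$ and $\nu$, then $b(\nu')$ is strictly below $b(\nu)$. If $\nu$ is entered by $\bot$ or $\Box\bot$, then $b(\nu)\ne\nu$.*
4. *Every non-leaf node $\nu$ has a* forward-edge *to an internal descendant $f(\nu)$, possibly $\nu$ itself.*

*The* path-formula *of a downward path $\nu_0,\dots,\nu_h$ is $\top$ if $h=0$, and the decision $\lambda$ on the first edge if $h=1$. If $h>1$, the* contributor *$\zeta$ is the node $\nu_i$ with $1<i<h$ and $b(\nu_i)=\nu_1$, or $\nu_1$ if there is none. Let $\varphi_1$ and $\varphi_2$ be the formulas of the paths from $\nu_1$ to $\zeta$ and from $\zeta$ to $\nu_h$. The path-formula is then:*

| | *conjunctive* | *implicative* |
|---|---|---|
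| $\lambda\ne\Diamond\top$ | $\lambda\wedge(\varphi_1\wedge\varphi_2)$ | $\lambda\to(\varphi_1\to\varphi_2)$ |
| $\lambda=\Diamond\top$ | $\Diamond(\varphi_1\wedge\varphi_2)$ | $\Box(\varphi_1\to\varphi_2)$ |

*It is conjunctive if and only if exactly one of the following holds: the path leaves $\nu_0$ and $\zeta$ in the same direction; $\varphi_2$ is implicative.*

*The* run *on an instance starts at the root. From a non-leaf node $\nu$, it moves to the child of $f(\nu)$ whose path from the root has a formula true on the instance. It returns the class of the leaf that it reaches.*

Runs are well defined because two paths that differ only in their last edge have complementary formulas. This follows by induction on $h$. For $h>1$, the two paths share $\lambda$, $\zeta$, and $\varphi_1$, and they differ on exactly one of the two conditions above, so exactly one of their formulas is implicative.

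**Definition 3.** *A tree is* $(t,a)$-optimal *for $\mathcal I$ if it correctly classifies every instance whose class is identified by a formula $\varphi$ with $|\varphi|\le t$ and $\mathrm{alt}(\varphi)\le a$. It is* $t$-optimal *if it is $(t,t)$-optimal.*

As in the definition of weak efficiency, a learner can be any deterministic algorithm. It outputs its tree explicitly, so its running time bounds the number of nodes. The next lemma lets us work with formulas in the rest of the paper. Its second part is a quantitative form of the completeness result of [9,18].

**Lemma 1.** *(i) If a tree with $S$ nodes assigns different classes to two instances, then a formula of length at most $5S$ distinguishes their initial worlds.*

*(ii) Given formulas $\theta_1,\dots,\theta_r$, with $r\ge1$, and distinct classes $L_1,\dots,L_{r+1}$, one can build in polynomial time a tree with $\mathcal O(\sum_j|\theta_j|)$ nodes that returns $L_j$ for the first true $\theta_j$, and $L_{r+1}$ if there is none.*

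*Proof.* (i) The two runs part at some node, so a path-formula distinguishes the instances. By induction, a path with $h\ge1$ edges has a formula of length at most $5h$.

(ii) Every formula has an equivalent of linear length in the grammar:

$$\gamma::=\top\mid p\mid\neg p\mid\top\wedge(\gamma\wedge\gamma)\mid\top\to(\gamma\to\gamma)\mid\Diamond(\gamma\wedge\gamma)\mid\Box(\gamma\to\gamma).$$

We build a path $\pi(\gamma)$ whose formula is $\gamma$. In the first three cases it is a single edge. Otherwise, let $\gamma_1,\gamma_2$ be the two operands. Take an edge labelled $\top$ or $\Diamond\top$, as appropriate, followed by $\pi(\gamma_1)$ and then by $\pi(\gamma_2)$. Add a backward-edge from the last node of $\pi(\gamma_1)$ to its first node. This last node is the contributor, and one of the two directions for the first edge gives the required form. Inductively, all backward-edges join interior nodes of the path, have distinct sources and distinct targets, and are nested.

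Now choose $\gamma_j\equiv\neg\theta_j$, and concatenate $r$ segments. The $j$-th segment goes from a node $\mu_{j-1}$ to a node $\mu_j$, and consists of an edge $\top$ followed by $\pi(\gamma_j)$. Let $f(\mu_{j-1})$ be the parent of $\mu_j$. For $j<r$, let $b(\mu_j)$ be the first node of $\pi(\gamma_j)$. Complete the path to a full binary tree by adding leaves, and let all remaining backward- and forward-edges be loops. Label the sibling of $\mu_j$ by $L_j$, the node $\mu_r$ by $L_{r+1}$, and the other leaves arbitrarily. Only leaves are entered by $\bot$ or $\Box\bot$, so Definition 2 is satisfied.

The formula of the path from $\mu_0$ to $\mu_j$ is obtained from $\gamma_j$ by successively applying $\top\wedge(\beta\wedge\cdot)$ or $\top\to(\beta\to\cdot)$, for $\beta=\top,\gamma_{j-1},\dots,\gamma_1$. On an instance that satisfies $\gamma_1,\dots,\gamma_{j-1}$, it therefore has the truth value of $\gamma_j$. Thus a run that reaches $\mu_{j-1}$ returns $L_j$ if $\theta_j$ is true, and moves to $\mu_j$ otherwise. ∎

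## 3 Learning with Short Lookahead

ModalCART uses its lookahead to split instances, so it must find an entire formula at once. We use a lookahead $k\le t$ to split *worlds*, and we make the resulting sets of worlds available as atoms in the next round.

**Definition 4.** *Fix two instances, and let $W$ be the disjoint union of their sets of worlds. A* template *is a formula over the representative letters and two further atoms $X,Y$, called* holes, *each of which occurs at most once and is not negated. For $A,B\subseteq W$, let $T[A,B]$ be the set of worlds at which the template $T$ holds when $X,Y$ are interpreted as $A,B$.*

*Let $\Pi_0=\{W\}$. Let $\Pi_{i+1}$ be the partition of $W$ in which two worlds share a block if and only if they belong to the same sets among:*

$$T[A,B],\qquad |T|\le k+2,\quad A,B\in\Pi_i\cup\{\emptyset\}.$$

Since $X$ is a template, $\Pi_{i+1}$ refines $\Pi_i$. We write $[\![\psi]\!]$ for the set of worlds of $W$ that satisfy $\psi$.

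**Lemma 2.** *For every formula $\psi$, the set $[\![\psi]\!]$ is a union of blocks of $\Pi_{\rho(\psi)}$, where:*

$$\rho(\psi)=\lceil|\psi|/k\rceil+\mathrm{alt}(\psi).$$

*Proof.* We may assume that $\psi$ uses only representative letters, and we proceed by induction on $|\psi|$. If $|\psi|\le k$, then $\psi$ is itself a template, so $[\![\psi]\!]$ is a union of blocks of $\Pi_1$.

Otherwise, let $\psi_0=\psi$, and let $\psi_{j+1}$ be a longest immediate subformula of $\psi_j$. Take the least $j$ for which one of the following holds:

- (a) $|\psi_j|\le|\psi|-k$;
- (b) the main connective of $\psi_j$ is a modality, and its dual is the main connective of one of $\psi_0,\dots,\psi_{j-1}$.

Such a $j$ exists, since the sequence ends in a formula of length $1$, and $j\ge1$. By minimality, $|\psi|-|\psi_{j-1}|\le k-1$, and the modalities among the main connectives of $\psi_0,\dots,\psi_{j-1}$ are all of one kind. We may assume that they are diamonds. Indeed, passing to $\neg\psi$ preserves lengths and alternations, and unions of blocks are closed under complement.

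If (a) holds, replace the one or two immediate subformulas of $\psi_{j-1}$ by holes. This gives a template $T$ of length at most $(k-1)+3$. Each removed formula has length at most $|\psi_j|\le|\psi|-k$, and at most $\mathrm{alt}(\psi)$ alternations.

If (a) fails, replace only $\psi_j$ by a hole. This gives a template $T$ of length at most $k$, and $\mathrm{alt}(\psi_j)\le\mathrm{alt}(\psi)-1$ by (b).

In both cases, every removed formula has $\rho$-value at most $i=\rho(\psi)-1$. By the induction hypothesis, $[\![\psi]\!]=T[A^*,B^*]$ for two unions $A^*,B^*$ of blocks of $\Pi_i$. The only connectives above a hole are $\wedge$, $\vee$, and $\Diamond$, and each of them commutes with non-empty unions in each argument. As each hole occurs at most once:

$$T[A^*,B^*]=\bigcup\{\,T[A,B]\mid A,B\in\Pi_i\cup\{\emptyset\},\ A\subseteq A^*,\ B\subseteq B^*\,\}.$$

Every set on the right is a union of blocks of $\Pi_{i+1}$. ∎

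**Lemma 3.** *Every block $A$ of $\Pi_i$ is $[\![\chi^i_A]\!]$ for a formula $\chi^i_A$ of length at most $(k+4)(4N)^i$. The partition and these formulas can be computed in time polynomial in $\|\mathcal I\|$, $\sigma^k$, and $N^i$.*

*Proof.* Put $\chi^0_W=\top$ and $\chi^i_\emptyset=\bot$. Given distinct blocks $A,A'$ of $\Pi_{i+1}$, some set $T[B,B']$ from Definition 4 contains one and is disjoint from the other. Substituting $\chi^i_B,\chi^i_{B'}$ for the holes, and negating if necessary, gives a formula true on $A$ and false on $A'$. Let $\chi^{i+1}_A$ be the conjunction of these formulas over all $A'\ne A$.

Let $S_i$ be the largest length in round $i$. Since $|W|\le2N$, we have $S_{i+1}\le2N(k+3+2S_i)$, and hence:

$$S_{i+1}+k+3\le4N(S_i+k+3).$$

As $S_0=1$, the bound on the length follows.

In prefix notation, a template is a string over $2\sigma+8$ symbols. A round therefore evaluates at most $(2\sigma+9)^{k+2}(2N+1)^2$ sets, each by ordinary model checking. ∎

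**Algorithm 1:** Learning by refinement with lookahead $k$.

```
function Learn(I, t, a, k):
    i ← ⌈t/k⌉ + a
    foreach ordered pair (J, K) of instances with different labels do
        compute Π_i on the worlds of J and K              (Lemma 3)
        δ[J,K] ← formula of the block of the initial world of J
    foreach class L do
        θ[L] ← OR over J in L of ( AND over K not in L of δ[J,K] )
    return the tree that tests the formulas θ[L] in turn,
           with the last class as default                 (Lemma 1)
```

**Theorem 1.** *For $1\le k\le t$ and $a\ge0$, Algorithm 1 returns a $(t,a)$-optimal tree with $\mathcal O(m^2k(4N)^{\lceil t/k\rceil+a})$ nodes, in time polynomial in $\|\mathcal I\|$, $\sigma^k$, and $N^{t/k+a}$. Consequently, a $(t,a)$-optimal tree can be learned in time:*

$$\|\mathcal I\|^{\mathcal O(1)}\cdot N^{\mathcal O(a)}\cdot2^{\mathcal O(\sqrt{t\log\sigma\log N})},$$

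*and in particular in time $\|\mathcal I\|^{\mathcal O(\sqrt t+a)}$.*

*Proof.* With only one class there is nothing to learn. Otherwise, suppose that the class $L$ of an instance $J$ is identified by a formula of length at most $t$ with at most $a$ alternations. By Lemma 2, for every instance $K$ of another class, the initial worlds of $J$ and $K$ lie in different blocks. So $J$ satisfies $\delta[J,K]$ and falsifies $\delta[K,J]$. It follows that $J$ satisfies $\theta[L]$ and no other $\theta[L']$, and it is classified correctly. The bounds on size and time follow from Lemmas 1 and 3.

For the second statement, take $k=\min\{t,\lceil\sqrt{t\log N/\log\sigma}\,\rceil\}$. Then both $k\log\sigma$ and $(t/k)\log N$ are at most $\sqrt{t\log\sigma\log N}+\log\sigma+\log N$. ∎

## 4 Hard Modal Datasets

Let $F$ be a 3-CNF formula, with exactly three, possibly repeated, literals per clause. Its *size* $s$ is the number of its variables plus twice the number of its clauses. By the sparsification lemma [15], ETH implies that, for some $\delta>0$, satisfiability cannot be decided in time $\mathcal O(2^{\delta s})$. We turn $F$ into two worlds that are distinguished by a short formula if $F$ is satisfiable, and by no formula of moderate length otherwise.

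When bounding formulas from below, we treat $\neg$ as a connective and write $\Box$ as $\neg\Diamond\neg$. The *weight* of a formula is its number of occurrences of atoms. It is unaffected by this rewriting, and it is at most the length. An *operand of depth $j$* is an occurrence of $\theta$ in a subformula $\Diamond\theta$ that lies in the scope of exactly $j-1$ other diamonds. Distinct operands of equal depth are disjoint. We repeatedly use the following fact:

(∗) *If a formula distinguishes two worlds that satisfy the same letters, then so does one of its outermost subformulas of the form $\Diamond\theta$.*

We first replace $F$ by a family of tests that need little memory. For the $j$-th clause, with literals $\ell_1,\ell_2,\ell_3$, introduce two new Boolean unknowns $\xi_j,\xi'_j$ and the affine form:

$$\Phi_j=\ell_1+\ell_2+\ell_3+\xi_j+\xi'_j-3,$$

where a negated variable $x$ is read as $1-x$. There are $s$ unknowns in total, and $F$ is satisfiable if and only if all the forms vanish at some Boolean point.

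Fix $g\ge1$ and a prime $q\ge5$. Let $\Sigma=\{0,1\}^g$ and $h=\lceil s/g\rceil$. After padding, a Boolean point is a word $\mathbf c=c_1\dots c_h$ over $\Sigma$. For $r\in\mathbb F_q$, the following sum is affine in the unknowns, so it splits into contributions of the single symbols:

$$\Phi(\mathbf c,r)=\sum_j\Phi_j(\mathbf c)\,r^{j-1}=\alpha_0(r)+\sum_{j=1}^h\alpha_j(r,c_j)\qquad\text{in }\mathbb F_q.$$

Each $\Phi_j(\mathbf c)$ is an integer in $[-3,2]$, so it vanishes modulo $q$ only if it is zero. Hence:

- if $F$ is satisfiable, some word $\mathbf c$ has $\Phi(\mathbf c,r)=0$ for all $r$;
- otherwise, every word $\mathbf c$ has $\Phi(\mathbf c,r)=0$ for at most $s$ values of $r$, since $\Phi(\mathbf c,\cdot)$ is a non-zero polynomial of degree less than $s$.

We compute these sums with *states* in $Q=\{\star\}\cup\mathbb F_q^2$. Put:

$$z_r=(r,\alpha_0(r)),\qquad(r,\beta)\cdot_jc=(r,\beta+\alpha_j(r,c)),\qquad\star\cdot_jc=\star.$$

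The *accepting* states are those of the form $(r,0)$. Thus reading $\mathbf c$ from $z_r$ leads to an accepting state if and only if $\Phi(\mathbf c,r)=0$.

**Definition 5.** *For $d\ge1$, the structure $\mathfrak K(F,g,q,d)$ has worlds with* colours *in $\Sigma$. The worlds $x_0,y_0$ have different colours and no successors. For $1\le i\le d$, there are worlds $x_i,y_i$ of a fixed colour $o$. For $1\le i\le d$, $z\in Q$, and $c\in\Sigma$, there are also worlds $u^i_j(z,c)$, for $0\le j\le h$, and $v^i_j(z,c)$, for $1\le j\le h$, all of colour $c$. The successors are as follows:*

1. *$y_i$ sees $u^i_0(z_r,o)$ for every $r\in\mathbb F_q$;*
2. *$x_i$ sees the same worlds, and also $u^i_0(\star,o)$;*
3. *$u^i_{j-1}(z,c')$ sees $v^i_j(z,c)$ for every $c\in\Sigma$;*
4. *$v^i_j(z,c)$ sees $u^i_j(z\cdot_jc,c)$, and also every $u^i_j(z',c')$ with $z'\in Q$ and $c'\ne c$;*
5. *$u^i_h(z,c)$ sees only $y_{i-1}$ if $z$ is accepting, and only $x_{i-1}$ otherwise.*

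*The dataset $\mathcal I(F,g,q,d)$ consists of two copies of this structure, with initial worlds $x_d$ and $y_d$, and different labels.*

Colours can be encoded by one numerical variable, by $2^g$ letters, or, if $g=1$, by one letter. In each case the colour of a world determines its letters, and a literal $[c]$ expresses that the colour is $c$.

The additional successors in item 4 are essential. Without them, a formula could use an unguarded modality to try all symbols at once. With them, as we shall see, every useful occurrence of a subformula is tied to a single word.

**Lemma 4.** *If $F$ is satisfiable, then a chain formula of length at most $9dh$ is true at $x_d$ and false at $y_d$.*

*Proof.* Let $\langle c\rangle\psi$ abbreviate $\Diamond([c]\wedge\Diamond([c]\wedge\psi))$. This formula holds at $u^i_{j-1}(z,c')$ if and only if $\psi$ holds at $u^i_j(z\cdot_jc,c)$. Take a word $\mathbf c$ with $\Phi(\mathbf c,r)=0$ for all $r$. Let $\varphi_0$ be the literal for the colour of $x_0$, and put:

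$$\varphi_i=\Diamond\langle c_1\rangle\cdots\langle c_h\rangle\Diamond\varphi_{i-1}.$$

Following $\mathbf c$ leads from $u^i_0(\star,o)$ to $x_{i-1}$, and from every $u^i_0(z_r,o)$ to $y_{i-1}$. By induction, $\varphi_i$ is true at $x_i$ and false at $y_i$. Finally, $|\varphi_d|=1+d(6h+2)\le9dh$. ∎

**Lemma 5.** *If $F$ is unsatisfiable, then every modal formula that distinguishes $x_d$ from $y_d$ has weight at least $(q/s)^d$.*

*Proof.* Let $\psi$ distinguish $x_i$ from $y_i$, with $i\ge1$. We show that at least $q/s$ operands of depth $2h+2$ in $\psi$ distinguish $x_{i-1}$ from $y_{i-1}$. They are disjoint, so the lemma follows by induction. We omit the superscript $i$.

By (∗), an outermost subformula $\Diamond\theta_0$ distinguishes $x_i$ from $y_i$. By items 1 and 2, $\theta_0$ is true at $u_0(\star,o)$ and false at every $u_0(z_r,o)$.

Fix $r$, and put $c_0=o$ and $z^0=z_r$. For $j=1,\dots,h$, we find a symbol $c_j$ and an operand $\theta_j$ of depth $2j+1$, inside $\theta_{j-1}$, such that, with $z^j=z^{j-1}\cdot_jc_j$:

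- (A) $\theta_j$ distinguishes $u_j(\star,c_j)$ from $u_j(z^j,c_j)$;
- (B) $c_j$ is the only colour $c$ such that $\theta_j$ holds at some world $u_j(z,c)$.

Note that (A) holds for $j=0$. Assume it for $j-1$. By (∗), an outermost subformula $\Diamond\eta$ of $\theta_{j-1}$ distinguishes $u_{j-1}(\star,c_{j-1})$ from $u_{j-1}(z^{j-1},c_{j-1})$. By item 3, there is a symbol $c_j$ such that $\eta$ distinguishes $v_j(\star,c_j)$ from $v_j(z^{j-1},c_j)$. By (∗) again, an outermost subformula $\Diamond\theta_j$ of $\eta$ distinguishes these two worlds.

Since $\Diamond\theta_j$ is false at one of them, $\theta_j$ is false at all their common successors. These include all worlds $u_j(z,c)$ with $c\ne c_j$. Each of the two worlds has just one further successor, so $\theta_j$ is true at exactly one of $u_j(\star,c_j)$ and $u_j(z^j,c_j)$. This proves (A) and (B).

Now apply (∗) to (A) for $j=h$. An outermost subformula $\Diamond\theta^{(r)}$ of $\theta_h$ distinguishes $u_h(\star,c_h)$ from $u_h(z^h,c_h)$. By item 5, $z^h$ must be accepting, and $\theta^{(r)}$ distinguishes $x_{i-1}$ from $y_{i-1}$. In particular, $\Phi(c_1\dots c_h,r)=0$.

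The occurrence $\theta^{(r)}$ has depth $2h+2$. It determines the operands $\theta_1,\dots,\theta_h$ that enclose it, and these determine the word $c_1\dots c_h$ by (B). Therefore, all values of $r$ that lead to the same occurrence satisfy $\Phi(\mathbf c,r)=0$ for the same word $\mathbf c$. There are at most $s$ such values. As $r$ takes $q$ values, there are at least $q/s$ distinct occurrences. ∎

The length in Lemma 4 is a product of two factors. The factor $h$ makes the short formula hard to find, and the factor $d$ makes it expensive to do without it. The square root comes from balancing them.

**Theorem 2.** *Assume ETH. There is a constant $\varepsilon>0$ for which the following hold, already for datasets with two instances.*

1. *For all sufficiently large $k$ and all $t\ge9k$, no algorithm learns $(t,0)$-optimal trees with $\mathcal O(\|\mathcal I\|^{\varepsilon t/k})$ nodes in time $\mathcal O(\|\mathcal I\|^{\varepsilon k})$, even over one numerical variable.*
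2. *For all sufficiently large $t$, no algorithm learns $(t,0)$-optimal trees in time $\mathcal O(\|\mathcal I\|^{\varepsilon\sqrt t/2})$, even over one numerical variable.*
3. *No algorithm, given $t$ as input, learns $(t,0)$-optimal trees in time $\|\mathcal I\|^{\mathcal O(1)}2^{\varepsilon\sqrt{t\log N}}$, even over one letter.*

*In items 1 and 2, the hidden constants may depend on $t$ and $k$.*

*Proof.* We may assume that $s$ is large. We choose integers $g,w,d$ with $1\le g\le w$, $2^w\ge s^2$, and $1\le d\le s$, and a prime $q$ with $2^w<q\le2^{w+1}$. The structure has $\mathcal O(dhq^22^g)=\mathcal O(2^{4w})$ worlds. So, for an absolute constant $C$, the dataset $\mathcal I=\mathcal I(F,g,q,d)$ has size at most $2^{Cw}$ and can be built in time $2^{Cw}$. Moreover, $q/s\ge2^{w/2}$.

Given a learner and $t\ge9dh$, consider the following test. Build $\mathcal I$, run the learner, and accept if its tree assigns different classes to the two instances. The cost is bounded by a fixed polynomial in $2^{Cw}$ and the time of the learner.

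If $F$ is satisfiable, the formula of Lemma 4 and its dual identify the two classes, so the test accepts. If $F$ is unsatisfiable, then by Lemmas 1 and 5 the test rejects, provided that:

$$\text{the tree has fewer than }2^{wd/2}/5\text{ nodes.}\tag{1}$$

*Item 1.* Take $g=w=\lceil s/k\rceil\le2s/k$ and $d=\lfloor t/(9k)\rfloor\ge t/(18k)$. Then $h\le k$, so $t\ge9dh$. The tree has $\mathcal O(2^{C\varepsilon wt/k})$ nodes, whereas $wd/2\ge wt/(36k)$. Thus (1) holds if $\varepsilon<1/(36C)$. The learner takes time $\mathcal O(2^{2C\varepsilon s})$, and $2^{Cw}\le2^{2Cs/k}$. For small $\varepsilon$ and large $k$, the test decides satisfiability in time $\mathcal O(2^{\delta s})$, contradicting ETH.

*Item 2.* Put $k=\lfloor\sqrt t\rfloor$. A learner as in item 2 runs in time $\mathcal O(\|\mathcal I\|^{\varepsilon k})$, which also bounds the size of its tree. Since $k\le t/k$, this contradicts item 1.

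*Item 3.* Take $g=1$, $w=\lceil2\log s\rceil$, $d=\lceil2s/w\rceil\le3s/w$, and $t=9ds$. Then $\|\mathcal I\|=s^{\mathcal O(1)}$ and $t\log N\le27Cs^2$. The time of the learner, and so the size of its tree, is at most $s^{\mathcal O(1)}2^{\varepsilon s\sqrt{27C}}$. Since $wd/2\ge s$, a small enough $\varepsilon$ gives both (1) and total time $\mathcal O(2^{\delta s})$, again contradicting ETH. ∎

These bounds also hold for $(t,a)$-optimal trees, for every $a$, since such trees are $(t,0)$-optimal. Under ETH, the best exponent is therefore $\Theta(\sqrt t)$ whenever $a=\mathcal O(\sqrt t)$. Item 1 also matches Theorem 1 along a whole curve: for bounded $a$ and $\sqrt t\le k\le t/9$, Algorithm 1 achieves time $\|\mathcal I\|^{\mathcal O(k)}$ and size $\|\mathcal I\|^{\mathcal O(t/k)}$. At one end of this curve, if the size of the tree must be bounded by a polynomial whose degree does not depend on $t$, then an exponent linear in $t$, as in ModalCART, is necessary.

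It remains to show that Theorem 1 needs its dependence on $a$. Alternation allows a single copy of an assignment to serve all levels of the structure, so that the product in Lemma 4 becomes a sum.

**Lemma 6.** *From $F$, one can build in polynomial time a structure over one letter with two designated worlds. If $F$ is satisfiable, a formula of length at most $9s$ distinguishes them. Otherwise, every formula that distinguishes them has weight at least $2^s$.*

*Proof.* Let the variables of $F$ be numbered $1,\dots,r$. Each level of the structure has worlds $x$, $y$, and $E_\ell$ for every literal $\ell$.

At level $0$, the world $y$ has no successors. The world $x$ is followed by $r$ layers of two worlds each, one satisfying $p$ and one not. It sees the first layer, and every world of a layer sees the next layer. The two worlds of layer $j$ stand for the values true and false of variable $j$. The world $E_\ell$ is followed by its own copy of these layers, without the world whose value falsifies $\ell$.

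Given a level, we build the next one. We write $\{\omega_1,\dots,\omega_j\}$ for a new world, at which $p$ is false, whose successors are $\omega_1,\dots,\omega_j$. For literals $\ell$, with complement $\bar\ell$, and clauses $K$, put:

$$\begin{aligned}
P_\ell&=\{\{E_\ell,x\},\{E_{\bar\ell},y\}\},\\
G_\ell&=\{\{\{E_\ell\}\},P_\ell\},&H_\ell&=\{\{\{E_\ell\}\},P_{\bar\ell}\},\\
A_K&=\{G_\ell\mid\ell\in K\},&B_K&=\{H_\ell\mid\ell\in K\},\\
U&=\{A_K\mid K\in F\},&D_K&=U\cup\{B_K\},\\
y'&=\{D_K\mid K\in F\},&x'&=y'\cup\{U\}.
\end{aligned}$$

Let $E'_\ell$ be $E_\ell$ enclosed in six pairs of braces. The primed worlds form the next level. The designated worlds are the $x$ and $y$ of level $s$.

*Satisfiable case.* Fix a satisfying assignment. Call $\varphi$ *good* for a level if it is true at $x$, false at $y$, and true at $E_\ell$ exactly when $\ell$ is true. The chain formula that spells out the assignment is good for level $0$, and has length $3r-1$.

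Let $\varphi$ be good for a level. Then $\Diamond\Box\varphi$ holds at $P_\ell$, and at $\{\{E_\ell\}\}$, exactly when $\ell$ is true. So $\Box\Diamond\Box\varphi$ holds at $G_\ell$ for every true $\ell$, and at no $H_\ell$. Hence $(\Diamond\Box)^2\varphi$ holds at every $A_K$ and at no $B_K$, and $(\Diamond\Box)^3\varphi$ is good for the next level. At level $s$, the length is at most $9s$.

*Unsatisfiable case.* Let $\psi$ distinguish $x'$ from $y'$. It suffices to show that two operands of depth $6$ distinguish $x$ from $y$. Define the pairs of *stage* $0,\dots,6$ to be, respectively, those of the form:

$$(x',y'),\ \ (U,D_K),\ \ (A_K,B_K),\ \ (G_\ell,H_\ell),\ \ (P_\ell,P_{\bar\ell}),\ \ (\{E_\ell,x\},\{E_\ell,y\}),\ \ (x,y).$$

In a pair of stage $j<6$, every successor of one world is either a successor of the other, or forms a pair of stage $j+1$ with such a successor. So, if $\Diamond\theta$ distinguishes a pair of stage $j$, then $\theta$ distinguishes a pair of stage $j+1$. By (∗), any operand of depth $j$ that distinguishes a pair of stage $j$ thus contains an operand of depth $6$ that distinguishes $x$ from $y$. The same holds for $\psi$ itself.

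Suppose that there is only one such operand of depth $6$, and let $\theta_j$ be the operand of depth $j$ that encloses it. No other operand of depth $j$ distinguishes a pair of stage $j$. By (∗), $\theta_1$ is therefore true at $U$ and false at every $D_K$. By (∗) again, $\theta_2$ is true at every $B_K$ and false at every $A_K$.

View truth values as $0$ and $1$. For $j=2,3$, let $\epsilon_j$ be $1$ or $-1$ according to whether $\Diamond\theta_{j+1}$ lies under an even or an odd number of negations in $\theta_j$. Fix a clause $K$. The letter $p$ and all other outermost modal subformulas of $\theta_2$ agree on $A_K$ and $B_K$. By monotonicity of $\wedge$ and $\vee$:

$$(\Diamond\theta_3)(B_K)-(\Diamond\theta_3)(A_K)=\epsilon_2.$$

Hence some $\ell\in K$ has $\theta_3(H_\ell)-\theta_3(G_\ell)=\epsilon_2$. The same argument, applied to $\theta_3$, gives:

$$\theta_4(P_{\bar\ell})-\theta_4(P_\ell)=\epsilon_2\epsilon_3.$$

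The right-hand side is non-zero and does not depend on $K$. The set of literals that satisfy this equation thus meets every clause and contains no complementary pair. So $F$ is satisfiable, a contradiction. ∎

**Theorem 3.** *Assume ETH. There is a constant $\varepsilon>0$ such that no algorithm, given $t$ as input, learns $t$-optimal trees in time $\|\mathcal I\|^{\mathcal O(1)}2^{\varepsilon t}$, even for two instances over one letter.*

*Proof.* Apply the test from the proof of Theorem 2 to the two worlds of Lemma 6, with $t=9s$. The learner takes time $s^{\mathcal O(1)}2^{9\varepsilon s}$. For small $\varepsilon$ and large $s$, its tree has fewer than $2^s/5$ nodes. The test then decides satisfiability in time $\mathcal O(2^{\delta s})$. ∎

## 5 Conclusions

Fitting classes identified by formulas of length $t$ and bounded alternation does not require lookahead $t$. Lookahead $\sqrt t$, applied to worlds, is enough. Under ETH, no learner of modal decision trees improves the resulting exponent by more than a constant factor. Over a fixed alphabet, and again under ETH, bounded alternation costs $2^{\Theta(\sqrt{t\log N})}$, whereas unrestricted alternation costs $2^{\Theta(t)}$, which plain enumeration attains; both bounds are up to polynomial factors.

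The speed-up is paid for with larger trees, as Theorem 2 shows it must be under ETH. Like $t$-optimality itself, our guarantee concerns the given dataset, and not unseen instances. Our lower bounds use arbitrary finite Kripke structures, and make no claim about the particular frames that arise from time series or images. Finally, our bounds on the cost of $a$ alternations, $N^{\mathcal O(a)}$ from above and $2^{\Omega(a)}$ from below, differ by a factor $\log N$ in the exponent.

## References

1. Alekhnovich, M., Razborov, A.: Resolution is not automatizable unless W[P] is tractable. SIAM J. Comput. **38**(4), 1347–1363 (2008)
2. Breiman, L., Friedman, J., Olshen, R., Stone, C.: Classification and Regression Trees. Wadsworth (1984)
3. Brent, R.: The parallel evaluation of general arithmetic expressions. J. ACM **21**(2), 201–206 (1974)
4. Brunello, A., Sciavicco, G., Stan, I.E.: Interval temporal logic decision tree learning. In: JELIA. LNCS, vol. 11468, pp. 778–793 (2019)
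5. ten Cate, B., Funk, M., Jung, J.C., Lutz, C.: SAT-based PAC learning of description logic concepts. In: IJCAI (2023). arXiv:2305.08511
6. ten Cate, B., Funk, M., Jung, J.C., Lutz, C.: On the non-efficient PAC learnability of conjunctive queries. Inf. Process. Lett. **183** (2024). arXiv:2208.10255
7. Cleaveland, R.: On automatically explaining bisimulation inequivalence. In: CAV 1990. LNCS, vol. 531, pp. 364–372 (1991)
8. Clemente, L., Mayr, R.: Efficient reduction of nondeterministic automata with application to language inclusion testing. Log. Methods Comput. Sci. **15**(1) (2019)
9. Della Monica, D., Pagliarini, G., Sciavicco, G., Stan, I.E.: Decision trees with a modal flavor. In: AIxIA (2022)
10. Figueira, S., Gorín, D.: On the size of shortest modal descriptions. In: Advances in Modal Logic, vol. 8 (2010)
11. Freivalds, R.: Probabilistic machines can use less running time. In: IFIP Congress, pp. 839–842 (1977)
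12. Funk, M., Jung, J.C., Voellmer, T.: SAT-based bounded fitting for the description logic ALC. arXiv:2507.21752 (2025)
13. Funk, M., Jung, J.C., Voellmer, T.: Bounded fitting for expressive description logics. arXiv:2605.07452 (2026)
14. Hutagalung, M., Lange, M., Lozes, E.: Revealing vs. concealing: more simulation games for Büchi inclusion. In: LATA (2013)
15. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**(4), 512–530 (2001)
16. Jančar, P., Srba, J.: Undecidability of bisimilarity by Defender's forcing. J. ACM **55**(1) (2008)
17. Kanellakis, P., Smolka, S.: CCS expressions, finite state processes, and three problems of equivalence. Inf. Comput. **86**(1), 43–68 (1990)
18. Manzella, F., Pagliarini, G., Sciavicco, G., Stan, I.E.: Efficient modal decision trees. In: AIxIA. LNAI, vol. 14318, pp. 381–395 (2023)
19. Martens, J., Groote, J.F.: Computing minimal distinguishing Hennessy-Milner formulas is NP-hard, but variants are tractable. In: CONCUR. LIPIcs, vol. 279, pp. 32:1–32:17 (2023)
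20. Quinlan, J.: Induction of decision trees. Mach. Learn. **1**, 81–106 (1986)
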